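# Optimal low-dimensional limiting state of charge estimation for battery packs with unknown time constants

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how accurately a few state variables can track the minimum state of charge (SOC) of a series battery pack. Each cell is a first order equivalent circuit with known capacity and resistances and an unknown diffusion time constant in a given interval. The current is known, and the cell voltages are measured with bounded noise. We show that the unknown time constants need not cause any asymptotic error, even without excitation. An estimator with $n+5$ states attains the residual $S/(4n^2)$, plus a term proportional to the noise, for any number of cells. Here $S$ is the SOC spread that the capacity differences create over the operating range. A variant has an $O(1/t^2)$ transient, also independent of the number of cells. For an affine open circuit voltage, this rate is optimal. For such a voltage, large $n$ and densely spread capacities, the residual is optimal as well, including the constant $1/4$, among estimators that retain $n$ continuous functionals of the past voltages and tolerate noise exponentially small in $n$. Finally, if the diffusion resistances are also unknown and noise is present, any deterministic estimator with a fixed number of bits needs a time at least proportional to the number of cells to get below a fixed error.

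## I. Introduction

A series battery pack must stop discharging when its weakest cell is empty. The battery management system therefore needs the minimum SOC over the cells, and the cell that attains it changes during operation. Running one observer per cell is costly. This has led to average-plus-difference filters [2], limiting cell selection rules [3] and interval observers [4].

Khalil, Postoyan, Raël and Nešić [1] proposed a two-dimensional hybrid estimator of the minimum SOC and proved a practical exponential stability property. Their bound contains a non-decaying term, proportional to the mismatch between the diffusion time constants and growing with the number $N$ of cells. Their standing assumption takes the capacities and resistances as known but not the time constants, although the diffusion capacitances do enter their estimator. Measurement noise is left for future work. It is natural to ask whether the mismatch term is the price of a low dimension and, if not, what the true price is.

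In this work we answer both questions, using neither the time constants nor the capacitances. The key fact is that *every time constant takes its turn at being the most polarized*. For any current with bounded integral, each first order lag comes within $O(1/T^2)$ of the largest lag in the family at some instant of every window of length $T$. A worst-case correction of the cell voltages is therefore always an upper bound and, for each cell, occasionally almost exact. Running minima capture these instants for all cells at once, without identifying any parameter.

This gives estimators with residual $S/(4n^2)$, up to noise and tunable terms (Theorems 1 and 2). The true price of a low dimension thus comes from the capacities. We prove a matching lower bound for estimators with continuous memory, in the case of an affine open circuit voltage (OCV), densely spread capacities and exponentially small noise (Theorem 3). For every OCV considered in [1], reaching a fixed, sufficiently large multiple of the noise level $\delta$ on large packs with unequal capacities takes $\Theta(\delta^{-1/2})$ such memory variables (Corollary 1). Lastly, a convergence time independent of $N$ is impossible with a fixed number of bits and noisy voltages if the diffusion resistances are unknown too (Theorem 4).

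Several tools come from earlier work. Intersecting guaranteed bounds over time is the principle of set-membership estimation [5], and single-pole filter expansions are classical [6]. Quadratic test functions are used in the max-plus finite element method [7], and the order $n^{-2}$ for approximating planar convex sets is well known [8], [9]. Our lower bounds use continuous nonlinear widths [10], perfect splines [11] and the information complexity method [12]. Minimum observer orders have been studied for linear functionals of known linear systems, see [13], a setting that excludes ours.

Section II gives the notation and Section III the model. Section IV describes the estimators. The results and their proofs are in Section V. Section VI evaluates the bounds on an example, and Section VII concludes.

## II. Notation and preliminaries

Signals are defined on $[0,\infty)$ and are càdlàg, and $\|\cdot\|$ is the supremum norm. For $\tau>0$, the first order lag with zero initial state is
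$$(A_\tau g)(t):=\frac1\tau\int_0^t e^{-(t-t')/\tau}g(t')\,dt'.$$
If $g$ takes values in an interval containing $0$, so does $A_\tau g$. We write $\operatorname{osc}g:=\max g-\min g$. We use the Borsuk–Ulam theorem: every continuous odd map from the unit sphere of a norm on $\mathbb R^{k+1}$ to $\mathbb R^k$ has a zero.

## III. Battery pack modeling

### A. Cells

Cell $i\in\{1,\dots,N\}$ follows the model of [1] with measurement noise $v_i$:
$$\tau_i\dot U_i=-U_i+R_iu,\qquad \dot s_i=-b_iu,\qquad y_i=f(s_i)-U_i-R_{\mathrm{int},i}u+v_i. \tag{1}$$
Here $u$ is the pack current, $s_i\in\mathbb R$ the SOC, $U_i$ the voltage across the R-C branch and $f$ the OCV function. Also $b_i=1/(3600Q_i)$, where $Q_i$ is the capacity. The signals $u$ and $y=(y_1,\dots,y_N)$ are measured.

**Standing Assumption 1 (SA1).** The constants $b_i,R_i,R_{\mathrm{int},i}>0$ are known. The constants $\tau_i$ are unknown and lie in a known interval $[\tau_-,\tau_+]$, with $0<\tau_-<\tau_+$. □

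**Standing Assumption 2 (SA2).** The function $f$ is known and continuously differentiable, and $0<a_1\le f'\le a_2$ on $\mathbb R$. □

**Standing Assumption 3 (SA3).** The charge $q(t):=\int_0^tu$ stays in a known interval $[q_-,q_+]$ of length $D>0$, and $|U_i(0)|\le U_0$ for a known $U_0>0$. □

An interval as in SA3 always exists when the SOCs stay in $[0,1]$. A *$\delta$-scenario* is a choice of time constants, initial states, current and noise satisfying these assumptions, with $\|v_i\|\le\delta$ for all $i$.

Let $b_\pm$ and $R_\pm$ be the largest and smallest of the $b_i$ and $R_i$, and set
$$S:=(b_+-b_-)D,\quad \Delta:=\tau_+-\tau_-,\quad \Lambda:=\tau_+/\tau_-,\quad I:=\min\{\|u\|,D/\tau_-\}.$$
With $w_\tau:=A_\tau u$, we have $U_i=R_iw_{\tau_i}+U_i(0)e^{-t/\tau_i}$. The identities $w_\tau=(q-A_\tau q)/\tau$ and $w_\tau-w_\theta=(1-\tau/\theta)(w_\tau-A_\theta w_\tau)$ give
$$\|w_\tau\|\le I,\qquad \|w_\tau-w_\theta\|\le2I(1-\tau/\theta)\qquad(\tau_-\le\tau\le\theta\le\tau_+). \tag{2}$$

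### B. Limiting cell

Let $p:=(q-q_-)/D\in[0,1]$ and $x_i:=(b_i-b_-)/(b_+-b_-)\in[0,1]$, with $x_i:=0$ if $S=0$. Each $\sigma_i:=s_i+b_iDp$ is an unknown constant, and the quantity to estimate is
$$s_{\min}:=\min_is_i=\min_i\{\sigma_i-(b_-D+Sx_i)p\}. \tag{3}$$
The maximum SOC is handled by changing the signs of $s_i,U_i,u,y_i$ and replacing $f(s)$ by $-f(-s)$.

## IV. Hybrid design

### A. Continuous-time dynamics

The estimator integrates $\dot q=u$ from $q(0)=0$. It also generates a signal $\bar w$, which stands for the largest $w_\tau$, and a margin $\mu$. We give two designs.

*Design A.* Fix an integer $m\ge1$, and let $\tau_d:=2\tau_-\tau_+/(\tau_-+\tau_+)$ and $\rho:=\Delta/(\tau_-+\tau_+)<1$. With $\xi_0:=u$, $\xi_k(0)=0$ for $k\ge1$ and $\mu(0)=U_0$, we run
$$\tau_d\dot\xi_k=\xi_{k-1}-\xi_k\quad(1\le k\le m),\qquad \tau_+\dot\mu=-\mu,\qquad \bar w:=\max_{|\gamma|\le\rho}\,(1-\gamma)\sum_{k=1}^m\gamma^{k-1}\xi_k .$$

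*Design B.* Fix a sequence $(\theta_j)_{j\ge0}$ dense in $[\tau_-,\tau_+]$, and let $t_j:=j^2\tau_+$. On the epoch $[t_j,t_{j+1})$ we run $\theta_j\dot W=u-W$, $\theta_j\dot X=W-X$ and
$$\dot G=\begin{cases}-G/\tau_+-\dot X,&G>0,\\ \max\{0,-\dot X\},&G=0,\end{cases}\qquad \Gamma:=(\Lambda-1)\tau_+|\dot X|+(\Lambda-1)^2G. \tag{4}$$
This linear equation reflected at $0$ has a unique absolutely continuous solution. At $t_j$, we reset $W$ and $X$ to $0$. At $t_j$ and again at the middle of the epoch, we reset $G$ to $D/(2\tau_-)-X$. We set
$$\bar w:=W+\Gamma,\qquad\mu:=U_1e^{-(t-t_j)/\tau_+},\qquad U_1:=U_0+R_+D/\tau_-.$$

### B. Discrete-time dynamics and switching logic

Fix an integer $n\ge1$ and let $\beta_k:=(2k-1)/n$ for $1\le k\le n$. Both designs evaluate the static maps
$$z_i:=y_i+R_{\mathrm{int},i}u+R_i\bar w+\mu,\qquad \zeta_k:=\min_i\Big\{f^{-1}(z_i)+b_iDp+\tfrac S2(x_i-\beta_k)^2\Big\}.$$
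They keep $n$ registers $r=(r_1,\dots,r_n)$, with $r(0)=\zeta(0)$. Given $\varepsilon>0$, the registers are constant while $\zeta_k>r_k-\varepsilon$ for all $k$. Otherwise they jump according to $r_k^+=\min\{r_k,\zeta_k\}$. We also allow $\varepsilon=0$, which means $r_k(t):=\inf_{[0,t]}\zeta_k$. In both cases, taking $r$ right-continuous,
$$\inf_{[0,t]}\zeta_k\le r_k(t)\le\inf_{[0,t]}\zeta_k+\varepsilon. \tag{5}$$

### C. Output

The estimate is $\hat s:=\Phi(r,p)$, where
$$\Phi(r,p):=\frac S{4n^2}+\min_{x\in[0,1]}\max_k\Big\{r_k-\tfrac S2(x-\beta_k)^2-(b_-D+Sx)p\Big\}.$$
Design A is time-invariant and has $n+m+2$ states. Design B has $n+5$ states, including its clock. As in [1], the static maps read all $N$ voltages and the known cell parameters.

## V. Guarantees and fundamental limits

### A. Main results

We begin with the property on which both designs rest. For $\theta\in[\tau_-,\tau_+]$, let
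$$\operatorname{gap}_\theta(t):=\max_{\tau\in[\tau_-,\tau_+]}w_\tau(t)-w_\theta(t),\qquad c_0:=32\Lambda(1+\Lambda)^2 .$$

**Proposition 1.** For any current satisfying SA3 and any $\theta\in[\tau_-,\tau_+]$, every closed time interval of length $T>0$ contains an instant at which $\operatorname{gap}_\theta\le c_0\Delta D/T^2$. □

Next, the $n$ numbers $r_k^\star:=\min_i\{\sigma_i+\frac S2(x_i-\beta_k)^2\}$ summarize the pack.

**Proposition 2.** If $-e_-\le r_k-r_k^\star\le e_+$ for all $k$, then for all $p\in[0,1]$,
$$-\frac S{4n^2}-e_-\le\Phi(r,p)-s_{\min}\le\frac S{4n^2}+e_+ .\qquad\square$$

**Theorem 1.** Consider Design A in any $\delta$-scenario, and let $\nu:=\delta+R_+I\rho^m$. For all $0<T\le t$,
$$-\frac S{4n^2}-\frac\nu{a_1}\le\hat s(t)-s_{\min}(t)\le\frac S{4n^2}+\varepsilon+\frac{\nu+\vartheta(t,T)}{a_1},$$
where
$$\vartheta(t,T):=R_+\Delta\min\Big\{\frac{2I}{\tau_+},\frac{c_0D}{T^2}\Big\}+2U_0e^{-(t-T)/\tau_+}.$$
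If $\varepsilon>0$, the total number of jumps is finite. □

No term depends on $N$ or on the initial SOCs, and $T=t/2$ gives an $O(1/t^2)$ transient. With $m=O(\log n)$ filters, the term in $\rho^m$ can be made $o(n^{-2})$. Design B removes this term altogether, but we claim no rate for it.

**Theorem 2.** For Design B there is a function $\alpha(t)\to0$, depending only on $\tau_\pm,D,R_+,U_0,a_1$ and $(\theta_j)$, such that in every $\delta$-scenario and for all $t$ beyond a fixed time,
$$|\hat s(t)-s_{\min}(t)|\le\frac S{4n^2}+\varepsilon+\frac\delta{a_1}+\alpha(t).\qquad\square$$

In particular, with equal capacities and $\varepsilon=\delta=0$, six states give exact convergence for any $N$ and any interval of time constants.

We now turn to lower bounds. An *estimator* is a deterministic rule with a memory $\mathcal M(t)$ such that:

- $\mathcal M(0)$ is fixed;
- for $t\le t'$, $\mathcal M(t')$ is a function of $\mathcal M(t)$ and $y|_{[t,t')}$;
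- $\hat s(t)$ is a function of $\mathcal M(t)$ and $y(t)$.

These functions may depend arbitrarily on the times, the known parameters and the whole signal $u$. Thus only the memory of past *voltages* is counted. The estimator has *dimension $n$* if $\mathcal M(t)\in\mathbb R^n$ is continuous in $y|_{[0,t)}$ for the supremum norm. It has *$B$ bits* if $\mathcal M(t)$ takes at most $2^B$ values. The second class needs no continuity and covers finite-precision implementations of hybrid schemes. The *residual* is
$$E(\delta):=\limsup_{t\to\infty}\ \sup_{\delta\text{-scenarios}}|\hat s(t)-s_{\min}(t)|.$$
With $\varepsilon=0$, Design B has dimension $n$, with memory $\inf_{[0,t)}\zeta$, and $E(\delta)\le S/(4n^2)+\delta/a_1$.

**Theorem 3.** Let $S>0$ and $h:=\max_{x\in[0,1]}\min_i|x-x_i|$. Consider an estimator of dimension $n\ge1$, or one with $B$ bits, in which case set $n:=\sqrt2(B+1)$. Let $e_n:=S/(4n^2)$. Suppose that $|f'-a|\le\omega$, with $a>0$, on a closed interval $J$ of length at least $b_+D+2e_n$. Suppose also that
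$$T_n:=\sqrt{\frac{R_-\Delta D}{ae_n}}\ge\tau_+,\qquad \delta\ge\omega e_n+\frac{5R_+D}{\tau_-}e^{-T_n/\tau_+}. \tag{6}$$
Then
$$E(\delta)\ge(1-4nh)\frac S{4n^2}.$$
This holds even if only scenarios with SOCs in $J$ and $\|u\|\le2D/T_n$ are considered. □

For equally spaced $b_i$, we have $4nh=2n/(N-1)$. Moreover, $T_n$ is proportional to $n$. If $f$ is affine on $J$, the smallest $\delta$ allowed by (6) is therefore exponentially small in $n$. At that noise level, Theorems 2 and 3 show that the best residual in dimension $n$ is
$$(1+o(1))\,\frac S{4n^2}\qquad(n\to\infty,\ N/n\to\infty).$$
For nonlinear $f$ we obtain the correct order.

**Corollary 1.** Fix $f$ as in SA2, the constants in SA3, $\tau_\pm$, bounds $0<b_-<b_+$ and $0<R_-\le R_+$, and $K>1/a_1$. Consider the least $n$ such that every pack within these bounds admits an estimator of dimension $n$ with $E(\delta)\le K\delta$. This number is $\Theta(\delta^{-1/2})$ as $\delta\to0$. □

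The algebraic transient in Theorem 1 is not caused by the low dimension.

**Proposition 3.** Let $f$ be affine with slope $a$ on an interval longer than $b_+D$. For every estimator, with unrestricted memory, and all large $t$, some $0$-scenario has $|\hat s(t)-s_{\min}(t)|\ge2R_-\Delta D/(at^2)$. □

Finally, we show what is lost if SA1 is weakened.

**Theorem 4.** Suppose that the $R_i$ are only known to lie in $[R_-,R_+]$, with $0<R_-<R_+$. Let all cells have the same $b_i$ and the same $R_{\mathrm{int},i}$. There is $e_0>0$, and for each $\delta>0$ there is $c>0$, both independent of $N$, with the following property. If a $B$-bit estimator satisfies $|\hat s(t)-s_{\min}(t)|<e_0$ at a time $t$ in all $\delta$-scenarios, then
$$(B+1)(t+1)\ge cN.\qquad\square$$

**Remark 1.** The obstacle in Theorem 4 is memory. Since $\int_0^t(U_i+R_{\mathrm{int},i}u)$ is bounded, solving $\int_0^tf(\sigma-b_iDp)=\int_0^ty_i$ for $\sigma$ recovers each $\sigma_i$ within $\delta/a_1+O(1/t)$, without using any resistance. Under SA1, with SOCs in $[0,1]$, the obstacle is absent. One may round $\zeta_k$ up to the grid $\varepsilon\mathbb Z$ and clip it to a known range of $r_k^\star$. The running minima then use $O(n\log(1/\varepsilon))$ bits and still satisfy Theorem 1. □

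### B. Proofs

#### 1) Proof of Proposition 1

We prove a stronger statement, which is also needed for Design B.

**Lemma 1.** Let $X:=A_\theta w_\theta$ and $t_0\ge0$. Define $G$ and $\Gamma$ by (4), with $G(t_0)=D/(2\tau_-)-X(t_0)$. Then:

(i) $\operatorname{gap}_\theta\le\Gamma$ on $[t_0,\infty)$;

(ii) if $T\ge5\tau_+$, then $\Gamma\le c_0\Delta D/T^2$ somewhere in $[t_0,t_0+T]$.

*Proof.* Let $Y:=A_\theta^2q$. It is twice continuously differentiable, takes values in $[q_-,q_+]$ and satisfies $\dot Y=X$. The kernel $te^{-t/\theta}/\theta^2$ of $A_\theta^2$ rises from $0$ to $1/(e\theta)$ and then decreases to $0$. Convolving its derivative with $q$, extended by zero to negative times, gives
$$\|X\|\le D/(e\theta)<D/(2\tau_-).$$
In particular, $G(t_0)>0$.

(i) Fix $\tau\in[\tau_-,\tau_+]$. Let $H:=A_\tau X-X$ and $\kappa:=\theta/\tau-1$, so that $|\kappa|\le\Lambda-1$. Then
$$w_\tau-w_\theta=\kappa\theta\dot X+\kappa^2H. \tag{7}$$
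Indeed, in the Laplace variable $\lambda$, both sides equal $(\theta-\tau)\lambda(1+\theta\lambda)/(1+\tau\lambda)$ times $X$. Now $\dot H=-H/\tau-\dot X$, whereas $G\ge0$ implies $\dot G\ge-G/\tau-\dot X$ almost everywhere. Since $G(t_0)>H(t_0)$, we get $G\ge H$. Hence (7) gives (i).

(ii) Measure time from $t_0$ and let $L:=3T/4\ge\pi\tau_+$. Note that $(\Lambda-1)\tau_+=\Lambda\Delta$. We distinguish two cases.

*Case a): $G>0$ on $[0,L]$.* On this interval, $Z:=G+X$ satisfies $\tau_+\dot Z=X-Z=-G$, so $|Z|\le D/(2\tau_-)$. The function $P:=Y-\tau_+Z$ therefore satisfies
$$\dot P=Z,\qquad\tau_+\ddot P=-G,\qquad\operatorname{osc}P\le(1+\Lambda)D.$$
Let $\chi(t):=\sin^2(\pi t/L)$, for which $\int_0^L|\ddot\chi|=4\pi/L$ and $\int_0^L\chi^2=3L/8$. Subtracting the midpoint of its range from $P$ and integrating by parts twice, we obtain
$$\int_0^LG\chi\le\frac{2\pi\tau_+(1+\Lambda)D}{L}.$$
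The ratio $G/\chi$ attains its minimum $c$ inside $(0,L)$, and hence
$$c\le\frac{16\pi\tau_+(1+\Lambda)D}{3L^2}.$$
At the minimizer, $G=c\chi\le c$ and $|\dot G|=c|\dot\chi|\le c\pi/L\le c/\tau_+$. Thus $|\dot X|\le2c/\tau_+$ there, and
$$\Gamma\le c(\Lambda-1)(\Lambda+1)\le\frac{256\pi}{27}\Lambda(1+\Lambda)^2\frac{\Delta D}{T^2}\le\frac{c_0\Delta D}{T^2}.$$

*Case b): $G$ has a first zero $t'\in(0,L]$.* Its left derivative there is nonpositive, so $\dot X(t')\ge0$. From then on, $G$ stays at $0$ as long as $\dot X\ge0$. If $\dot X$ vanishes in $[t',T]$, then $\Gamma=0$ at the first such instant. Otherwise $\Gamma=\Lambda\Delta\ddot Y$ on $[L,T]$. The second difference of $Y$ with step $T/8$ on this interval is at most $2D$. Hence $\ddot Y\le128D/T^2$ somewhere in $[L,T]$, and we conclude because $128\Lambda\le c_0$. ∎

Lemma 1 proves Proposition 1 for $T\ge5\tau_+$. For $T<5\tau_+$, (2) gives $\operatorname{gap}_\theta\le2\Delta D/(\tau_+\tau_-)\le50\Lambda\Delta D/T^2$ at all times. ∎

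#### 2) Proof of Proposition 2

The map $\Phi$ is nondecreasing in $r$, and adding a constant to all $r_k$ adds it to $\Phi$. We may therefore assume $r=r^\star$. Let
$$h_k(x):=\tfrac S2(x-\beta_k)^2+(b_-D+Sx)p=\min_{\mathbb R}h_k+\tfrac S2(x+p-\beta_k)^2 .$$
By (3), $r_k^\star=\min_i\{s_i+h_k(x_i)\}$. Taking $x=x_i$ for a limiting cell $i$ gives
$$\min_x\max_k\{r_k^\star-h_k(x)\}\le s_{\min}.$$
Conversely, for any $x\in[0,1]$ there is $k$ with $|x+p-\beta_k|\le1/n$. For this $k$,
$$r_k^\star-h_k(x)\ge s_{\min}+\min_{\mathbb R}h_k-h_k(x)\ge s_{\min}-\frac S{2n^2}.$$
Adding $S/(4n^2)$ to both bounds finishes the proof. ∎

#### 3) Proof of Theorem 1

The map $\tau\mapsto\gamma=1-\tau_d/\tau$ sends $[\tau_-,\tau_+]$ onto $[-\rho,\rho]$. Iterating the identity $A_\tau=(1-\gamma)A_{\tau_d}+\gamma A_{\tau_d}A_\tau$ gives
$$w_\tau=(1-\gamma)\sum_{k=1}^m\gamma^{k-1}\xi_k+\gamma^mA_{\tau_d}^mw_\tau .$$
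Hence $|\bar w-\max_\tau w_\tau|\le I\rho^m$. By (1),
$$z_i-f(s_i)=v_i+R_i(\bar w-w_{\tau_i})+\mu-U_i(0)e^{-t/\tau_i}, \tag{8}$$
and therefore
$$-\nu\le z_i-f(s_i)\le\nu+R_+\operatorname{gap}_{\tau_i}+2\mu .$$
By (2) and Proposition 1, for each $i$ the right-hand side is at most $\nu+\vartheta(t,T)$ at some instant of $[t-T,t]$.

The function $f^{-1}$ is increasing and $1/a_1$-Lipschitz, so $\zeta_k\ge r_k^\star-\nu/a_1$ at all times. Now take a cell $i$ attaining $r_k^\star$. At the instant just found for that cell, $\zeta_k\le r_k^\star+(\nu+\vartheta(t,T))/a_1$. By (5),
$$-\frac\nu{a_1}\le r_k(t)-r_k^\star\le\varepsilon+\frac{\nu+\vartheta(t,T)}{a_1},$$
and Proposition 2 applies. If $\varepsilon>0$, each jump lowers a register by at least $\varepsilon$. The registers are nonincreasing and bounded below, so there are finitely many jumps. ∎

#### 4) Proof of Theorem 2

Take $t_j$ as the time origin. The charge counted from $t_j$ stays in an interval of length $D$ containing $0$, and $|U_i(t_j)|\le U_1$ by (2). Thus (2), (8) and Lemma 1 apply within each epoch, with $W=w_{\theta_j}$. Lemma 1(i), applied to each half of the epoch, gives $z_i-f(s_i)\ge-\delta$ at all times.

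Let $L_j:=t_{j+1}-t_j$. If $L_j\ge20\tau_+$, apply Lemma 1(ii) to the third quarter of the epoch. It gives an instant at which, for all $i$,
$$z_i-f(s_i)\le\delta+\frac{2R_+D}{\tau_-^2}|\theta_j-\tau_i|+\frac{16c_0R_+\Delta D}{L_j^2}+2U_1e^{-L_j/(2\tau_+)}.$$
We have $L_j\to\infty$, and every tail of $(\theta_j)$ is dense. Given $\eta>0$, compactness therefore yields finitely many epochs such that, for every $\tau_i\in[\tau_-,\tau_+]$, the right-hand side is at most $\delta+\eta$ in one of them. After these epochs,
$$-\delta/a_1\le r_k-r_k^\star\le\varepsilon+(\delta+\eta)/a_1,$$
and Proposition 2 concludes. ∎

#### 5) Proof of Theorem 3

During a current ramp, a change of time constant looks like a change of SOC. We find two scenarios that leave the same memory and then hide their difference behind a ramp.

Let $\eta:=1/(2n^2)$ and $\Sigma:=\{g\in C[0,2]:\|g\|=\eta\}$. Let $\mathcal K$ consist of those $g\in\Sigma$ whose derivative is $1$-Lipschitz and vanishes at $0$ and $2$.

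**Lemma 2.** Let $F$ be a continuous map $\Sigma\to\mathbb R^n$, or a map on $\Sigma$ with at most $2^B$ values, where $n=\sqrt2(B+1)$. Then there are $g,\tilde g\in\mathcal K$ and $\beta^\star\in[0,2]$ with
$$F(g)=F(\tilde g),\qquad g(\beta^\star)=\eta,\qquad\tilde g(\beta^\star)=-\eta.$$

*Proof.* In the finite case, divide $[0,2]$ into $B+1$ equal intervals. On each, take the bump that starts with zero value and slope and has second derivative $1,-1,-1,1$ on the four quarters. Its height is $1/(4(B+1)^2)=\eta$. The $2^{B+1}$ signed sums of these bumps lie in $\mathcal K$. Two of them have the same image, and they differ in the sign of some bump.

In the continuous case, take $(c,d_0,\dots,d_n)$ with $|c|+\sum_j|d_j|=1$. Divide $[0,2]$ into consecutive intervals of lengths $2|d_0|,\dots,2|d_n|,2|c|$. Define $\phi$ by $\phi''=\operatorname{sign}d_j$ on the interval of index $j$, $\phi''=0$ on the last interval, $\phi'(0)=0$ and $\max\phi+\min\phi=2c$. Then $\phi\ne0$, and $\phi\in C^1[0,2]$ depends on the point in an odd and continuous way. Put $g:=\eta\phi/\|\phi\|$. The Borsuk–Ulam theorem gives a point with
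$$\phi'(2)=0,\qquad F(g)=F(-g).$$

It remains to show that $\|\phi\|\ge\eta$, since then $\pm g\in\mathcal K$ form the required pair. This is clear if $|c|=1$. Otherwise let $L:=2(1-|c|)$, so that $\phi'(0)=\phi'(L)=0$. The zeros of $\phi'$ divide $[0,L]$ into intervals of lengths $\ell_j$. Each contains $k_j\ge1$ sign changes of $\phi''$ in its interior, and $\sum k_j\le n$. Hence $\ell_j/k_j\ge L/n$ for some $j$.

On that interval, $\phi'$ has constant sign and consists of $k_j+1$ pieces of slope $\pm1$. A piece of length $\ell$ contributes at least $\ell^2/2$ to $\int|\phi'|$. By the Cauchy–Schwarz inequality,
$$\operatorname{osc}\phi\ge\frac{\ell_j^2}{2(k_j+1)}\ge\frac{\ell_j^2}{4k_j^2}\ge2\eta(1-|c|)^2 .$$
Thus $\|\phi\|\ge|c|+\eta(1-|c|)^2\ge\eta$, because $\eta\le1/2$. ∎

*Scenarios.* Write $T:=T_n$, $k:=2D/T^2$ and $\tau_c:=(\tau_-+\tau_+)/2$, and fix any $t_0\ge2T$. Apply the current $-2D/T$ until $q=q_-$, and then rest until $t_0-T$. On $[t_0-T,t_0+T)$ apply the ramp $u^\circ(t):=-k(t-t_0)$, and rest afterwards. During the ramp $p=1-(t-t_0)^2/T^2$. So SA3 holds, and $p$ sweeps $[0,1]$ during $[t_0,t_0+T]$.

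For $g\in\Sigma$, define
$$\psi_g(x):=-\tfrac12\min_{\beta\in[0,2]}\big\{g(\beta)+\tfrac12(\beta-2x)^2\big\},\qquad o_i:=S\psi_g(x_i).$$
Then $|\psi_g|\le\eta/2$ on $[0,1]$, so $|o_i|\le e_n$. Take $U_i(0)=0$ and
$$\sigma_i=\sigma^\circ+\tfrac S2x_i^2+o_i,\qquad\tau_i=\tau_c+\frac{a\,o_i}{R_ik}.$$
Since $k=2ae_n/(R_-\Delta)$, we have $\tau_i\in[\tau_-,\tau_+]$. The functions $s_i^\circ:=s_i-o_i$ do not depend on $g$. They lie between $\sigma^\circ-S/2-b_-D$ and $\sigma^\circ+S/2$, a range of length $b_+D$. We choose $\sigma^\circ$ so that the $e_n$-neighborhood of this range lies in $J$.

*Indistinguishability.* Take zero noise outside $[t_0,t_0+T]$, and let $F(g):=\mathcal M(t_0)$. By (2), $y|_{[0,t_0)}$ is continuous in $g$, so Lemma 2 applies to $F$.

During the ramp, $w_\tau-u^\circ-k\tau$ decays at rate $1/\tau$. Its initial magnitude is at most $D/\tau_-+2D/T+k\tau_+\le5D/\tau_-$. Also,
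$$|f(s_i)-f(s_i^\circ)-a\,o_i|\le\omega e_n,\qquad R_ik\tau_i=R_ik\tau_c+a\,o_i.$$
By (6), noise of size at most $\delta$ therefore achieves
$$y_i=f(s_i^\circ)-R_i(u^\circ+k\tau_c)-R_{\mathrm{int},i}u\qquad\text{on }[t_0,t_0+T].$$
These voltages do not depend on $g$. The pair $g,\tilde g$ of Lemma 2 thus produces identical estimates throughout $[t_0,t_0+T]$.

*Separation.* Consider the instant in this interval at which $p=\beta^\star/2$. By (3),
$$s_{\min}=\sigma^\circ-b_-Dp-\tfrac S2p^2+S\,m_g,\qquad m_g:=\min_i\big\{\tfrac12(x_i-p)^2+\psi_g(x_i)\big\}.$$
Both $g'$ and $\tilde g'$ vanish at $\beta^\star$, which is an interior extremum or an endpoint. Hence
$$g(\beta)\ge\eta-\tfrac12(\beta-2p)^2,\qquad\tilde g(\beta)\le-\eta+\tfrac12(\beta-2p)^2 .$$
Choosing $\beta=x+p$ gives $\psi_{\tilde g}(x)\ge\eta/2-(x-p)^2/2$, so $m_{\tilde g}\ge\eta/2$.

Next, choose $i$ with $|x_i-p|\le h$, and let $\beta$ attain the minimum in $\psi_g(x_i)$. Comparison with the candidate $2x_i$ shows that $d:=|\beta-2x_i|\le2\sqrt\eta=\sqrt2/n$. Therefore
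$$m_g\le\frac{h^2}2-\frac\eta2+\frac{(d+2h)^2-d^2}4\le-\frac\eta2+\frac{\sqrt2\,h}n+\frac{3h^2}2 .$$
We may assume $nh\le1/4$, as the claim is otherwise trivial. Then
$$m_{\tilde g}-m_g\ge\eta\,(1-2\sqrt2\,nh-3n^2h^2)\ge\eta(1-4nh).$$
One of the two scenarios thus has an error of at least $S\eta(1-4nh)/2=(1-4nh)e_n$. Since $t_0$ can be arbitrarily large, the theorem follows. ∎

#### 6) Proof of Corollary 1

The upper bound follows from Theorem 2 with $\varepsilon=0$.

For the lower bound, use the continuity of $f'$ to choose a nondegenerate interval $J$ with $\omega\le1/(8K)$. Restrict the charge to a subinterval containing $0$ whose length $D'>0$ satisfies $b_+D'\le|J|/2$. Let $n'$ be the largest integer with
$$e':=\frac{(b_+-b_-)D'}{4n'^2}\ge2K\delta.$$
For small $\delta$, we have $e'\le4K\delta$ and $n'=\Theta(\delta^{-1/2})$. Then $\omega e'\le\delta/2$ and the exponential term in (6) is $o(\delta)$, so Theorem 3 applies with $D'$ and $n'$. Take equally spaced $b_i$ and $N>4n'+1$. Every estimator of dimension at most $n'$ then has $E(\delta)>e'/2\ge K\delta$. ∎

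#### 7) Proof of Proposition 3

Take $q(t')=\pm2Dt'(t-t')/t^2$ on $[0,t]$ and $q=0$ afterwards, with the sign chosen so that SA3 holds. On $[0,t)$ the current has a constant slope $k$, with $|k|=4D/t^2$. For $\tau\in\{\tau_-,\tau_+\}$, set
$$\tau_i=\tau,\qquad U_i(0)=R_i(u(0)-k\tau),\qquad s_i(0)=s^\circ-R_ik\tau/a .$$
For large $t$ and a suitable $s^\circ$, we have $|U_i(0)|\le U_0$ and all SOCs stay where $f$ is affine. Since $U_i=R_i(u-k\tau)$ on $[0,t)$, the two scenarios have the same voltages on $[0,t]$. Their SOCs differ by $4R_i\Delta D/(at^2)$, with the same sign for all $i$. Their minima therefore differ by at least $4R_-\Delta D/(at^2)$. ∎

#### 8) Proof of Theorem 4

We construct a low cell that looks normal at every single instant. We then adapt the direct sum argument of [12].

*Cells.* Let $u=u_0\sin t$, with $u_0\ne0$ small and of suitable sign for SA3. Start each R-C branch in its periodic regime
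$$U=u_0\operatorname{Im}(\mathcal Ze^{\mathrm jt}),\qquad\mathcal Z=R/(1+\mathrm j\tau),\qquad \mathrm j^2=-1.$$
Since $1/\mathcal Z=(1+\mathrm j\tau)/R$, the admissible impedances contain a closed disc, with center $\mathcal Z^\star$ and radius $\varrho>0$. Set $e_0:=\varrho|u_0|/(2a_2)$ and fix $s^\circ$.

A *normal* cell has $s(0)=s^\circ$ and $|\mathcal Z-\mathcal Z^\star|=\varrho$. The *low* cell has $s(0)=s^\circ-2e_0$ and $\mathcal Z=\mathcal Z^\star$. At each instant, the noise-free voltages of the normal cells fill an interval of half-width $\varrho|u_0|$. By the choice of $e_0$, this interval contains the voltage of the low cell.

*Words.* Choose normal cells around the circle, with noise-free voltages $y^1,\dots,y^L$, so that consecutive voltages are uniformly $\delta/4$-close and every normal voltage is uniformly $\delta/4$-close to one of them. Divide the period into $K$ equal half-open phases, starting at times $t_1,\dots,t_K$. Take $K$ so large that these voltages and that of the low cell vary by at most $\delta/4$ within each phase. Define the finite product sets
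$$\mathcal B_\ell:=\big\{V\in(\tfrac\delta4\mathbb Z)^K:\ |V_k-y^\ell(t_k)|\le\delta/2\text{ for all }k\big\}.$$
A cell *displays* the word $V$ if its measured voltage equals $V_k$ during phase $k$ of every period. With noise at most $\delta$, the following hold.

- A normal cell can display any word of $\mathcal B:=\bigcup_\ell\mathcal B_\ell$.
- The sets $\mathcal B_\ell$ and $\mathcal B_{\ell+1}$ intersect, as is seen by rounding $y^\ell$ to the grid.
- The low cell can display its rounded voltage $V^\star$. Each letter $V_k^\star$ is the $k$-th letter of some word of $\mathcal B$.

*Information.* Let the transcript $\Pi$ list the memory at all phase boundaries in $(0,t]$, followed by one bit indicating whether $\hat s(t)>s^\circ-b_1q(t)-e_0$. Its entropy is at most $H:=BKt/(2\pi)+1$ bits.

Independently for each cell, draw $\ell_i$ uniformly from $\{1,\dots,L\}$ and display a uniform word $V^i\in\mathcal B_{\ell_i}$. The words are independent given the indices, so the conditional mutual informations satisfy
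$$\sum_i\mathcal I(V^i;\Pi\mid\ell_1,\dots,\ell_N)\le H.$$
We can therefore fix a cell $i$, and the indices of all other cells, so that $\mathcal I(V^i;\Pi\mid\ell_i)\le H/N$.

Let $P_V$ be the law of $\Pi$ when cell $i$ displays $V$ and the other words are drawn as above. Let $\bar P_\ell$ be the average of $P_V$ over $\mathcal B_\ell$. The last inequality reads
$$\frac1L\sum_\ell\frac1{|\mathcal B_\ell|}\sum_{V\in\mathcal B_\ell}\mathrm{KL}(P_V\,\|\,\bar P_\ell)\le\frac HN .$$
By Pinsker's inequality and the overlap of consecutive sets $\mathcal B_\ell$, there is $c'>0$, depending only on these sets, with the following property. If $H/N<c'$, any two laws $P_V$ with $V\in\mathcal B$ are at total variation distance less than $1/|\mathcal B|$. In that case, a union bound gives a transcript $\varpi$ with $P_V(\varpi)>0$ for all $V\in\mathcal B$.

*Contradiction.* Each entry of $\Pi$ is determined by the preceding memory value and the letters displayed in one phase. The event $\Pi=\varpi$ is thus an intersection of $K$ events, the $k$-th of which involves only the $k$-th letters of the cells. The other cells' words are uniform on product sets, so their letters are independent across phases. Hence
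$$P_V(\varpi)=\prod_{k=1}^Kp_k(V_k)$$
for some nonnegative functions $p_k$ and all words $V$.

Each $V_k^\star$ occurs as a $k$-th letter in $\mathcal B$, so $p_k(V_k^\star)>0$. It follows that $P_{V^\star}(\varpi)>0$. The same transcript then occurs in a $\delta$-scenario with only normal cells and in one with a low cell. An error below $e_0$ forces different final bits in these scenarios, a contradiction. Therefore $H\ge c'N$, which proves the theorem. ∎

## VI. Numerical illustration

We evaluate Theorem 1 for parameters close to those in [1]. The figures below are guaranteed bounds, not simulation results. Take $Q_i\in[5.4,6.6]$ Ah, $\tau_i\in[8,16]$ s, $R_+=0.55$ mΩ, $a_1=2.3$ mV/%, $\|u\|\le60$ A and a charge range of $4.86$ Ah. Then $S\le0.164$, $\rho=1/3$ and $c_0=576$.

With $n=7$ and $m=6$, Design A has $15$ states. The two structural terms satisfy
$$S/(4n^2)<0.084\%,\qquad R_+I\rho^m/a_1<0.020\%.$$
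The asymptotic error is thus below $0.11\%+\varepsilon+\delta/a_1$ for any number of cells. For comparison, suppose that the time constants span the interval and one R-C voltage reaches $33$ mV. The mismatch term in [1, Theorem 1] then exceeds $4.7\%$, even if its factor $\sqrt N$ is dropped.

The algebraic part of our transient bound falls below $1\%$ at $T\approx73$ min. We have not optimized $c_0$, and Proposition 3 shows only that the order $1/t^2$ is optimal.

## VII. Conclusion

For series packs with known capacities and resistances, unknown diffusion time constants do not force a mismatch-dependent error on a low-dimensional limiting SOC estimator. With $n$ registers, the remaining structural error is $S/(4n^2)$, and this is sharp under the conditions of Theorem 3. If the diffusion resistances are unknown as well, finite-memory estimators subject to noise need a time that grows linearly with the pack size.

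Our guarantees assume constant parameters, an exact current measurement and the prescribed initialization. The registers do not forget, so $\delta$ must bound the noise over the whole record. Current sensor bias and cells with several R-C branches remain to be studied.
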